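# Horizon-Free MRAC-RL under Drifting Matched Uncertainty: The Exact Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MRAC-RL, an adaptive inner loop makes a plant follow the trajectory that a learned policy produces in simulation. We ask when the accumulated tracking error can be bounded by a constant times the total variation of the unknown parameters plus the accumulated disturbance, for every horizon and without excitation. We consider discrete-time plants with measured state, matched uncertainty, known control direction, unconstrained input and a compact convex parameter set. The parameters may enter nonlinearly, drift and jump. For the class of plants whose parameter Jacobians have modulus of continuity $\omega$, uniformly over the operating conditions, such a bound is achievable if and only if $\int_0^1\omega(r)^2\,dr/r<\infty$. We determine the optimal gain up to factors depending only on the dimensions. A horizon-free optimality guarantee for Lipschitz state costs follows. It extends to plants of linear growth if the reference and disturbance are bounded and the average drift is small. The controllers are not claimed to be computationally efficient.

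## I. INTRODUCTION

Guha and Annaswamy [1] proposed running a reinforcement learning (RL) policy on its simulator while a model reference adaptive controller (MRAC) makes the true plant follow. They proved asymptotic tracking for constant parameters that enter linearly, and left open optimality over finite horizons for general costs. Their motivating example is a fault that occurs during operation.

Asymptotic tracking does not settle this question. A Lipschitz cost is sensitive to the sum of the errors $|e_t|$, whereas the usual Lyapunov argument bounds the sum of $|e_t|^2$. Under a gradient law the first sum can reach $\sqrt T$, even with constant parameters (Section II-C). What is needed is a finite-gain inequality
$$\sum_{t\le T}|e_t|\le \text{const}\cdot\big(\text{parameter variation}+\text{accumulated disturbance}\big)\quad\text{for all }T. \tag{1}$$
Under (1), each modeling error is paid for once, in proportion to its size, whenever it occurs.

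We determine how regular the dependence on the parameters must be for (1) to be achievable, for the discrete-time matched plants of Section II. Let $G$ bound the parameter Jacobian at the nominal model, let $\omega$ be its modulus of continuity, and put
$$\Omega=\Big(\int_0^1\omega(r)^2\,\frac{dr}{r}\Big)^{1/2}.$$
For $d$ parameters in the unit ball and $m$ inputs, the best gain from parameter variation that can be guaranteed over this class is $G+\Omega$, up to factors depending only on $d$ and $m$.

Thus any Hölder continuous Jacobian suffices, with no convexity, monotonicity or identifiability in the parameters. Continuous differentiability alone does not suffice. If $\omega(r)=(\log 1/r)^{-a}$ near zero, a finite gain exists exactly when $a>1/2$. For Lipschitz Jacobians, the optimal dependence on $d$ is linear. The lower bounds concern the worst plant in each class, and use plants with known time dependence.

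### A. Related Work

*1) Reinforcement Learning:* Sim-to-real gaps for domain randomization and adversarial training are bounded in [3], [4]. These results treat a fixed stochastic environment, and their bounds grow with the horizon. The extension [2] of MRAC-RL covers more plants and gives asymptotic statements about cost.

*2) Adaptive Control:* Slowly varying linear plants are treated in [5], and convex or concave parameterizations in [6]. For constant, linearly entering parameters, [7] obtains bounded quadratic regret without noise and $\tilde O(\sqrt T)$ regret with noise. Convex body chasing is used for stabilization in [8], [9].

*3) Online Learning:* For affine parameterizations, the prediction bound underlying (1) follows from Sellke's theorem on chasing convex functions [10], with a constant of order $d$. We claim nothing new for that prediction problem. Its solution uses convexity of the loss, which a nonlinear parameterization destroys.

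Attias et al. [11] characterize realizable online regression by weighted trees, and we use their prediction rule. Doron-Arad, Mehalel and Mossel [12] bound such trees by an entropy integral. This handles constant parameters under Lipschitz dependence alone. For parameter paths of bounded variation, however, the entropy at scale $r$ is at least of order $1/r$, so that integral diverges. Our main step is a tree bound that survives this divergence.

Section II states the problem. Section III gives the controller and its guarantees, Section IV proves the lower bounds, and Section V concludes.

## II. PROBLEM STATEMENT

Consider the plant
$$x_{t+1}=Ax_t+By_t,\qquad y_t=g_t(\theta_t,x_t,u_t)+w_t, \tag{2}$$
with $u_t,y_t\in\mathbb R^m$. The pair $(A,B)$ is known and stabilizable. The state is measured and $B$ has full column rank, so $y_t$ is known at time $t+1$. The maps $g_t$ are known and continuous. The parameters $\theta_t\in\mathbb R^d$ and the disturbances $w_t$ are unknown. Throughout, $|\cdot|$ is the Euclidean norm and $C$ denotes absolute constants.

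### A. The Offline Policy

The simulator is (2) with $\theta=0$ and $w=0$. Any policy may be run on it from $x^r_0=x_0$, producing $(x_t^r,u_t^r,y_t^r)$. Choose $K$ so that $A_H=A+BK$ is Schur stable, and set
$$e_t=x_t-x^r_t,\qquad \xi_t=y_t^r+Ke_t,\qquad \eta_t=y_t-\xi_t .$$
The signal $\xi_t$ plays the role of the modified command in [1]. We have
$$e_{t+1}=A_He_t+B\eta_t,\qquad e_0=0, \tag{3}$$
so the task of the inner loop is to keep $\sum|\eta_t|$ small.

### B. Modeling Uncertainty

The parameters lie in a known compact convex subset $\Theta$ of the unit ball, with $0\in\Theta$. Define
$$V_{s,T}=\sum_{s<t<T}|\theta_t-\theta_{t-1}|,\qquad V_T=|\theta_0|+V_{0,T},\qquad W_T=\sum_{t<T}|w_t| .$$
The quantity $V_T$ includes the initial error of the simulator. None of these quantities is known to the controller.

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$. Let $\mathcal F$ be the class of differentiable real functions satisfying
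$$|\nabla f(0)|\le G,\qquad |\nabla f(\theta)-\nabla f(\theta')|\le\omega(|\theta-\theta'|)\quad\text{on }\Theta .$$
We exclude the trivial case $G+\Omega=0$.

### C. Example

The Euler discretization of the plant in [1] has the form (2), with $g$ affine in $\theta$. Adding Stribeck friction with an unknown characteristic velocity to its pendulum makes the parameterization nonlinear, with $\omega(r)$ proportional to $r$.

A gradient law fails to give (1) even in the affine case. Take
$$x_{t+1}=u_t+\theta^T\zeta(x_t),\qquad \zeta(x)=(\cos x,\sin x)^T,\qquad |\theta|=1,\qquad K=0.$$
Apply $u_t=\xi_t-\hat\theta_t^T\zeta(x_t)$ and $\hat\theta_{t+1}=\hat\theta_t+\gamma\zeta(x_t)\eta_t$, with $\hat\theta_0=0$. For $\tilde\theta=\theta-\hat\theta$ and any $\gamma$,
$$\eta_t=\tilde\theta_t^T\zeta(x_t),\qquad |\tilde\theta_{t+1}|^2=|\tilde\theta_t|^2-\gamma(2-\gamma)\eta_t^2\ge|\tilde\theta_t|^2-\eta_t^2 .$$
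Since $x_{t+1}=x^r_{t+1}+\eta_t$, the initial state and a bounded reference can place each $x_t$ at any angle. They can therefore make $\eta_t=T^{-1/2}$ for all $t<T$. Then $\sum|e_t|=\sqrt T$, although $V_T=1$.

## III. AN ONLINE POLICY WITH FINITE GAIN

For every $(t,x,\xi)$, we assume that positive numbers $R_t(x,\xi)$ and $N_t(x,\xi)$ with the following properties are known.

*Assumption A1 (control direction):* $u^T(g_t(\theta,x,u)-\xi)\ge0$ whenever $\theta\in\Theta$ and $|u|=R_t(x,\xi)$.

*Assumption A2 (regularity):* For $|u|\le R_t(x,\xi)$, each component of $g_t(\cdot,x,u)/N_t(x,\xi)$ belongs to $\mathcal F$.

For the plant in [1], A1 holds when the input gain has a positive lower bound. For the pendulum above, $N_t$ can be taken proportional to $1+|x|+|\xi|$. We write $R_t,N_t$ for the values at $(x_t,\xi_t)$.

The controller is built from a scalar *predictor*. In round $t$, a predictor receives $f_t\in\mathcal F$, announces $\hat y_t$, and then observes $y_t=f_t(\theta_t)+w_t$. We say that it has *gains* $(\kappa_1,\kappa_2)$, with $\kappa_2\ge1$, if for all such sequences and all $s<T$,
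$$\sum_{t<T}|\hat y_t-y_t|\le\kappa_1V_T+\kappa_2W_T,\qquad 
\sum_{s\le t<T}|\hat y_t-y_t|\le\kappa_1(1+V_{s,T})+\kappa_2\sum_{s\le t<T}|w_t| .$$

Run one predictor for each component of $y$. At time $t$, proceed as follows.

1. For each $|u|\le R_t$, query the predictors with $g_t(\cdot,x_t,u)/N_t$, without updating them. Multiply the answer by $N_t$ and project it onto $\operatorname{conv}g_t(\Theta,x_t,u)$. Call the result $P(u)$.

2. Apply an input $u_t$ for which $\xi_t$ belongs to the Krasovskii regularization
$$\mathcal K(u_t)=\bigcap_{\epsilon>0}\overline{\operatorname{conv}}\{P(u):|u-u_t|\le\epsilon,\ |u|\le R_t\}.$$

3. If $\eta_t=0$, make no update. Otherwise choose $|u'|\le R_t$ with
$$|P(u')-y_t|\ge\tfrac12|\eta_t|,\qquad \max_{\theta\in\Theta}|g_t(\theta,x_t,u')-g_t(\theta,x_t,u_t)|\le\frac{|\eta_t|}{12m\kappa_2}. \tag{4}$$
Update the predictors with the query $g_t(\cdot,x_t,u')/N_t$ and the outcome $y_t/N_t$.

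**Theorem 1.** *Suppose A1 and A2 hold and $\Omega<\infty$. There is a deterministic predictor for which this controller is well defined and, for every reference, parameter sequence, disturbance and $T$,*
$$\sum_{t<T}\frac{|\eta_t|}{N_t}\le12m\Big(\kappa_1V_T+\kappa_2\sum_{t<T}\frac{|w_t|}{N_t}\Big). \tag{5}$$
*The same inequality holds for sums over $s\le t<T$, with $1+V_{s,T}$ in place of $V_T$. The gains can be chosen as follows.*

*(a) In general, $\kappa_2=C(12(d+1))^{d+2}$ and $\kappa_1=\kappa_2(G+\Omega)$.*

*(b) If $\omega(r)=Hr$, then $\kappa_2=4$ and $\kappa_1=384\,d\,(G+H)$.*

*Proof:* Section III-A reduces the theorem to prediction. Sections III-B to III-D prove (a), and Section III-E proves (b).

### A. From Prediction to Control

The map $\mathcal K$ has a closed graph and nonempty compact convex values. By continuity of $g_t$, we have $\mathcal K(u)\subset\operatorname{conv}g_t(\Theta,x_t,u)$. Let $\Pi$ be the projection onto the ball of radius $R_t$. Kakutani's theorem gives a fixed point of
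$$(u,v)\mapsto\{\Pi(u+\xi_t-v)\}\times\mathcal K(u).$$
At this point $\xi_t-v=\lambda u$ with $\lambda\ge0$, and $\lambda>0$ is possible only if $|u|=R_t$. In that case $u^T(v-\xi_t)<0$, contrary to A1. Hence $v=\xi_t$, and step 2 is possible.

By convexity of the norm, $\sup|P(u)-y_t|\ge|\eta_t|$ over every neighborhood of $u_t$. So step 3 is possible too.

The predictors see the true parameters along a subsequence of times, which does not increase their variation. They see disturbances $w'_t$ with $|w_t'|\le|w_t|+|\eta_t|/(12m\kappa_2)$. The projection in step 1 adds at most $2|w'_t|$ to the prediction error. By (4),
$$\frac12\sum\frac{|\eta_t|}{N_t}\le m\kappa_1V_T+3m\kappa_2\sum\frac{|w_t|}{N_t}+\frac14\sum\frac{|\eta_t|}{N_t}.$$
This gives (5). The interval version is identical.

### B. From Trees to Prediction

Concavity gives $\omega(1)\le\sqrt2\,\Omega$. After dividing all functions and outcomes by $G+2\Omega$, we may assume that $|\nabla f|\le1$ on $\Theta$ and $\Omega\le1$.

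A *record* is a list $(f_1,y_1),\dots,(f_n,y_n)$. Its *cost* is
$$\min_{\theta_1,\dots,\theta_n\in\Theta}\ \sum_{t=1}^n\big(|\theta_t-\theta_{t-1}|+|y_t-f_t(\theta_t)|\big),\qquad\theta_0=0 .$$
Deleting entries does not increase the cost. In a record of cost at most $L$, each entry has $|y_t-f_t(0)|\le L$.

A *tree* is a finite full binary tree with a function from $\mathcal F$ at each internal node, and two different outcomes on the edges leaving that node. The distance between these outcomes is the node's *gap*. Each branch spells a record. Its *weight* is the sum of its gaps.

**Lemma 1.** *Let $L\le2$. If every branch of a tree has cost at most $L$, then some branch has weight at most $\kappa_0L$, where $\kappa_0=C(12(d+1))^{d+2}$.*

We first show that Lemma 1 implies (a).

*Known budget.* Here we follow [11]. For a record $\mathcal R$ of cost at most $L$, consider the trees all of whose branches, appended to $\mathcal R$, keep the cost at most $L$. Let $\operatorname{val}(\mathcal R)$ be the supremum of their smallest branch weights. Then $0\le\operatorname{val}\le\kappa_0L$.

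Given $f$, call $y$ feasible if appending $(f,y)$ keeps the cost at most $L$. Let $\rho(y)\ge0$ be the resulting decrease of $\operatorname{val}$. Joining two trees under a new root shows that
$$|y-y'|\le\max(\rho(y),\rho(y'))$$
for feasible $y,y'$. Hence the intervals $[y-\rho(y),y+\rho(y)]$, together with $[f(0)-L,f(0)+L]$, meet pairwise and have a common point. Predict that point. As long as the cost stays at most $L$, the errors sum to at most $\kappa_0L$.

*Unknown budget.* Work in epochs, each starting with an empty record. The first has budget $L=0$. When an outcome raises the cost of the epoch to $M>L$, end the epoch and start another with budget $\min(2M,2)$. The last error of an epoch is at most $L+M$, and also at most $3+|w_t|$. A completed epoch therefore has total error at most $(\kappa_0+2)M$.

Put $U=V_T+W_T$, so that every $M\le U$.

- Over the completed epochs with $L<2$, the values $M$ at least double. They sum to at most $2U$.
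- A completed epoch with $L=2$ has $2<M\le1+U'$, where $U'$ is the variation plus disturbance inside it. So $U'>1$ and $M\le2U'$. These values also sum to at most $2U$.
- The unfinished epoch has $L\le2U$.

The total error is thus at most $6(\kappa_0+2)U$.

Now consider a time interval. The epochs ending with $M<1$ contribute at most $2(\kappa_0+2)$ in all. Each other epoch contributes at most $2\kappa_0+3$, plus its last disturbance if that falls in the interval. Of these other epochs, all but three of those meeting the interval lie inside it and have $U'>1$. So both gain inequalities hold with constant $8(\kappa_0+2)$. Undoing the normalization gives (a).

### C. Two Lemmas on Lipschitz Paths

A typical Lipschitz path takes about $1/r$ bits to describe to accuracy $r$. The next lemma says that no single path is this expensive at many scales, and it is the source of the square in $\Omega$. It is an instance of Talagrand's ellipsoid theorem [13], combined with the partitions of Birman and Solomyak [14]. We give a direct proof.

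**Lemma 2.** *Let $r_j=2^{-j}\Lambda$. For each $j\ge0$ there is a prefix code such that every 1-Lipschitz $\vartheta:[0,\Lambda]\to\mathbb R^p$ with $\vartheta(0)=0$ has a codeword, of length $\ell_j$, specifying a function $c_j$ with $\|\vartheta-c_j\|_\infty\le r_j$. The lengths satisfy $\ell_0=0$ and*
$$\Big(\sum_{j\ge1}(r_j\ell_j)^2\Big)^{1/2}\le330\,p\Lambda .$$

*Proof:* Scale to $\Lambda=1$. Let $\mathcal H$ be the Hilbert space of paths with $h(0)=0$ and $\|h\|^2=\int|h'|^2$.

We first code any $h\in\mathcal H$ to accuracy $r$. Starting from $[0,1]$, bisect every dyadic interval $I$ with $\int_I|h'|>r/2$. By Cauchy–Schwarz, at most $\min(2^i,4\|h\|^22^{-i}/r^2)$ intervals of depth $i$ are bisected. The partition therefore has at most $1+8\|h\|/r$ pieces, and it takes two bits per piece to describe.

On each piece, round the value of $h$ at the left endpoint to a fixed maximal $r/2$-separated set containing $0$. Consecutive rounded values differ by at most $3r/2$, which leaves at most $7^p$ choices for each. In total, $5p(1+8\|h\|/r)$ bits suffice.

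Now set $c_0=0$. Define
$$\varphi(r)=\min\{\|h\|^2:\|h-\vartheta\|_\infty\le r\}\le1,$$
and let $h_j$ attain $\varphi(r_{j+1})$. Given $c_{j-1}$, the decoder can find the element $b_j$ of least norm in the closed convex set $\{h:\|h-c_{j-1}\|_\infty\le2r_{j-1}\}$. This set contains $h_j$, and its elements are within $3r_{j-1}\le r_{j-3}$ of $\vartheta$. Hence
$$\epsilon_j^2:=\|h_j-b_j\|^2\le\|h_j\|^2-\|b_j\|^2\le\varphi(r_{j+1})-\varphi(r_{j-3}),$$
and so $\sum\epsilon_j^2\le4$.

Append to the codeword for $c_{j-1}$ a description of $h_j-b_j$ to accuracy $r_{j+1}$. This specifies a suitable $c_j$, and
$$r_j\ell_j\le5p\sum_{i=1}^j2^{i-j}(r_i+16\epsilon_i).$$
Young's convolution inequality finishes the proof. ∎

The second lemma bounds how often a linear measurement of a drifting vector is poorly determined by earlier ones. It is a relative of the eluder argument [15]. Its point is that one bound covers all tolerances together.

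**Lemma 3.** *Let $0=\tau_0<\tau_1<\dots<\tau_n\le\Lambda$, let $\psi_t\in\mathbb R^p$ have $|\psi_t|\le2$, and let $\delta_t>0$. Put $Q=6(12p)^p$. Call $t$* free *if some 2-Lipschitz path $h$ with $h(0)=0$ satisfies*
$$|\psi_i^Th(\tau_i)|\le\delta_t\ \ (i<t),\qquad\psi_t^Th(\tau_t)>Q\delta_t .$$
*Then $\sum_{t\text{ free}}\delta_t\le4p\Lambda$.*

*Proof:* Let $\mathbb B$ be the unit ball. Take the set of values $h(\tau_t)$ of 2-Lipschitz paths from $0$ with $|\psi_i^Th(\tau_i)|\le\delta$ for $i\le t$, and add $\delta\mathbb B$. Call the result $D_t(\delta)$. Define $D_t^-(\delta)$ in the same way, using only $i<t$. These are symmetric convex bodies, and
$$D_t(\delta)\subset D_t^-(\delta)=D_{t-1}(\delta)+2(\tau_t-\tau_{t-1})\mathbb B .$$
As $\delta$ grows, $D_t(\delta)$ increases. Scaling paths toward zero shows that $D_t(\delta)/\delta$ decreases.

For $1\le i\le p$, let $\Delta_i(D)$ be the Kolmogorov width: the least $\rho$ such that $D$ lies within $\rho$ of a subspace of dimension $i-1$. It is monotone and homogeneous, and $\Delta_i(D+\rho\mathbb B)\le\Delta_i(D)+\rho$. By John's theorem, $\prod_i\Delta_i(D)$ is within a factor $p^{p/2}$ of $\operatorname{vol}D/\operatorname{vol}\mathbb B$.

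For $\lambda\in\{1,2,4,\dots\}$, define
$$U_{i,\lambda}(t)=\sup_{\delta>0}\big(\Delta_i(D_t(\delta))-\lambda\delta\big)_+,$$
and define $U^-_{i,\lambda}(t)$ likewise from $D^-_t$. Then $U_{i,\lambda}(0)=0$ and
$$U_{i,\lambda}(t)\le U^-_{i,\lambda}(t)\le U_{i,\lambda}(t-1)+2(\tau_t-\tau_{t-1}).$$
So, for each pair $(i,\lambda)$, the drops $U^-_{i,\lambda}(t)-U_{i,\lambda}(t)$ sum to at most $2\Lambda$.

Let $t$ be free, and write $D=D_t(\delta_t)$ and $D^-=D_t^-(\delta_t)$. Some $v\in D^-$ has $\psi_t^Tv>Q\delta_t$, whereas $|\psi_t^Tz|\le3\delta_t$ for $z\in D$. The sets $\frac12D+(3k/Q)v$, for integers $0\le k\le Q/6$, are therefore disjoint subsets of $D^-$. It follows that
$$\prod_i\frac{\Delta_i(D^-)}{\Delta_i(D)}\ge\frac Q6(2p)^{-p}=6^p .$$

Choose $i$ whose ratio is at least $6$. Let $\lambda$ be the least power of two with $\Delta_i(D)\le\lambda\delta_t$. Since $D\supset\delta_t\mathbb B$, we have $\lambda\ge1$. Then $\Delta_i(D^-)\ge3\lambda\delta_t$, so $U^-_{i,\lambda}(t)\ge2\lambda\delta_t$. The two monotonicity properties give $\Delta_i(D_t(\delta))\le\lambda\max(\delta,\delta_t)$ for all $\delta$, so $U_{i,\lambda}(t)\le\lambda\delta_t$.

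Each free step thus causes a drop of at least $\lambda\delta_t$ for some pair $(i,\lambda)$. Summing $2\Lambda/\lambda$ over all pairs gives $4p\Lambda$. ∎

### D. Proof of Lemma 1

We choose a branch by fair coin flips. If all branches were heavy, the flips at some scale could be described with fewer bits than their number, which is impossible.

Assume $L>0$. Put $p=d+1$, take $Q$ from Lemma 3, and let $\Gamma=C_1pQ$ for a large absolute constant $C_1$. Suppose every branch has weight above $200\Gamma L$. Cut each branch as soon as its weight exceeds this value.

On a branch with gaps $s_1,s_2,\dots$, define the *clock*
$$\tau_t=(s_1+\dots+s_t)/\Gamma .$$
It is determined by the $t$-th node. Gaps are at most $2L$, so $\tau_t\le\Lambda:=202L$.

*Step 1: a Lipschitz path for each branch.* Fix a minimizer in the definition of the branch's cost. Put
$$w_t=y_t-f_t(\theta_t),\qquad z_t=(\theta_t,w_t),\qquad z_0=0,\qquad F_t(\theta,w)=f_t(\theta)+w.$$
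Then $y_t=F_t(z_t)$ and $|\nabla F_t|\le2$. The cumulative variation $v_t=\sum_{i\le t}|z_i-z_{i-1}|$ is at most $2L$.

As in the rising sun lemma, call $t$ *calm* if $v_t-\tau_t\le v_k-\tau_k$ for all $k<t$. Let $\vartheta$ interpolate linearly the points $(\tau_t,z_t)$ with $t$ calm, including $t=0$, and keep it constant after the last one. It is a 1-Lipschitz path in $\Theta\times\mathbb R$.

A *run* is a maximal block $k+1,\dots,l$ of steps that are not calm. Its *size* is $\beta=v_l-v_k$. The running minimum of $v-\tau$ does not change during a run, so $\tau_l-\tau_k<\beta$. The sizes sum to at most $2L$.

Let $\beta_i$ be the size of the run containing $i$, with $\beta_i=0$ for calm $i$. Comparing with $z_k$ gives $|z_i-\vartheta(\tau_i)|\le2\beta_i$, and hence
$$|y_i-F_i(\vartheta(\tau_i))|\le4\beta_i. \tag{6}$$

Call $t$ *exposed* if $[\tau_{t-1},\tau_t]\subset[\tau_k-2\beta,\tau_l+2\beta]$ for some run. Unexposed steps are calm, and
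$$\sum_{t\text{ exposed}}s_t\le10\Gamma L. \tag{7}$$

The *scale* of step $t$ is the power of two $\sigma_t$ with $\sigma_t\le s_t<2\sigma_t$. Apply Lemma 3 to the subsequence of unexposed steps, with $\psi_t=\nabla F_t(\vartheta(\tau_t))$ and $\delta_t=\sigma_t/(100Q)$. This gives
$$\sum_{t\text{ free}}\sigma_t\le400\,pQ\Lambda. \tag{8}$$

*Step 2: a description of the branch for each scale.* Fix a scale $\sigma$ and put $\delta=\sigma/(100Q)$. Let $j=j(\sigma)$ be the least $j\ge0$ with $2r_j\omega(2r_j)\le\delta$. The encoder knows the branch. The decoder knows the tree, and the two share independent random numbers.

The description begins with the codeword for $c_j$ from Lemma 2. It then follows the branch downward, spending one bit at each node whose scale is not $\sigma$. The decoder keeps a list of clock intervals, initially empty. Step $i$ is *barred* if $[\tau_{i-1},\tau_i]$ lies in a listed interval.

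At a node $t$ of scale $\sigma$, a *certificate* consists of numbers $b$ and $(a_i)_{i<t}$ such that $a_i=0$ for barred $i$, $\sum|a_i|\le Q$, and
$$\Big|F_t(\vartheta'(\tau_t))-b-\sum_ia_iF_i(\vartheta'(\tau_i))\Big|\le3Q\delta \tag{9}$$
for every 1-Lipschitz path $\vartheta'$ from $0$ in $\Theta\times\mathbb R$ with $\|\vartheta'-c_j\|_\infty\le r_j$. This condition involves only the decoder's information.

The decoder selects a certificate by a fixed rule, and guesses the edge whose outcome is nearer to $b+\sum a_iy_i$. If there is no certificate, it guesses the left edge. The encoder responds in one of two ways.

- Suppose the certificate has $\sum|a_i|\beta_i>5Q\delta$. Give step $i$ probability $|a_i|/Q$, and put any remaining mass on a null outcome. For some $n\ge0$, the set $\{i:2^n\delta<\beta_i\le2^{n+1}\delta\}$ has probability at least $4^{-n}$. Otherwise the mean of $\beta_i$ would be at most $\delta+4\delta$.

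  The encoder sends the symbol *bar*, this $n$, and the index $Z$ of the first member of that set in a fresh sequence of shared samples. For the sampled step $i$, the decoder lists $[\tau_i-2^{n+1}\delta,\tau_i+2^{n+1}\delta]$ and treats node $t$ again.

- Otherwise the encoder sends *right* or *wrong*, and both move to the next node.

A listed interval bars the whole run containing $i$, so each run is selected at most once. Since $2^{n+1}\delta<2\beta_i$, it bars only exposed steps.

Assign probabilities $3/4,1/8,1/8$ to *right*, *wrong*, *bar*. Assign $2^{-n-1}$ to $n$ and $1/(Z(Z+1))$ to $Z$. A symbol of probability $q$ has length $\log_2(1/q)$. Since the conditional mean of $Z$ is at most $4^n$, a complete *bar* message has conditional expected length at most $5(n+1)$. For a given branch, all such messages together have expected length at most
$$B_\sigma=\sum_{\text{runs with }\beta>\delta}5\big(1+\log_2(\beta/\delta)\big).$$

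*Step 3: the guess is right at every unexposed step that is not free.* Let $t$ be such a step. The maximum of $\psi_t^Th(\tau_t)$ under the constraints of Lemma 3 is at most $Q\delta$. This is a finite-dimensional convex program, and $h=0$ satisfies its linear constraints strictly. Lagrange duality gives coefficients $a_i$, supported on earlier unexposed steps, with
$$\delta\sum|a_i|+\sup_h\Big|\psi_t^Th(\tau_t)-\sum_ia_i\psi_i^Th(\tau_i)\Big|\le Q\delta .$$
Here the supremum is over all 2-Lipschitz paths from $0$.

For $\vartheta'$ as in (9), the difference $h=\vartheta'-\vartheta$ is such a path, and $\|h\|_\infty\le2r_j$. Linearizing each $F_i$ at $\vartheta(\tau_i)$ therefore causes an error of at most $2r_j\omega(2r_j)\le\delta$. Choose $b$ so that the left side of (9) vanishes at $\vartheta$. It is then at most $Q\delta+(1+Q)\delta\le3Q\delta$ for every $\vartheta'$.

Unexposed steps are never barred, so a certificate is always available. The one finally used has $\sum|a_i|\beta_i\le5Q\delta$. By (6), (9) and the calmness of $t$,
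$$\Big|y_t-b-\sum a_iy_i\Big|\le23Q\delta<s_t/2 .$$
The guess is right.

*Step 4: counting bits.* Let $n_\sigma$ be the number of nodes of scale $\sigma$ on the random branch, and $k_\sigma$ the number of wrong guesses among them. For almost every value of the shared randomness, the description is self-delimiting and determines the branch. By the Kraft and Gibbs inequalities, its mean length is at least the entropy of the branch, which equals its mean depth. Since $\log_2(4/3)<1/2$,
$$\tfrac12\,\mathbb E\,n_\sigma\le\mathbb E\big[\ell_{j(\sigma)}+3k_\sigma+B_\sigma\big].$$
Multiplying by $4\sigma$ and summing over scales gives
$$200\Gamma L<\mathbb E\sum_ts_t\le4\,\mathbb E\sum_\sigma\sigma\big[\ell_{j(\sigma)}+3k_\sigma+B_\sigma\big]. \tag{10}$$

We bound the three terms on each branch.

If $j(\sigma)=j\ge1$, then $\sigma<400Qr_j\omega(4r_j)$. The scales are powers of two, so
$$\sum_\sigma\sigma\ell_{j(\sigma)}\le800Q\sum_{j\ge1}\omega(4r_j)\,r_j\ell_j\le CpQL .$$
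The last step uses Cauchy–Schwarz and Lemma 2. It also uses
$$\sum_{j\ge1}\omega(4r_j)^2\le C\sum_{j\ge1}\omega(2^{-j})^2\le C\Omega^2\le C,$$
which follows from concavity and $\Lambda\le404$.

By Step 3, (7) and (8),
$$\sum_\sigma\sigma k_\sigma\le10\Gamma L+CpQL.$$

A run of size $\beta$ contributes at most $CQ\beta$ to $\sum_\sigma\sigma B_\sigma$, because $\sum_k2^{-k}(k+2)$ converges. So this sum is at most $CQL$.

Now (10) gives $200\Gamma<120\Gamma+CpQ$, with $C$ independent of $\Gamma$. This is false for large $C_1$. Lemma 1 and part (a) follow.

### E. Lipschitz Jacobians

For (b), we use the averaged work function of [10], replacing its random linear function by a random paraboloid. Divide by $G+H$, so that $f$ and $\nabla f$ are both 1-Lipschitz. Put $\gamma=1/(24d)$ and $l_t=|f_t-y_t|$, and define
$$\Phi_0(\theta)=|\theta|,\qquad\Phi_{t+1}(\theta)=\min_{\theta'\in\Theta}\big[\Phi_t(\theta')+\gamma l_t(\theta')+|\theta-\theta'|\big].$$

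Let $q(\theta)=b|\theta|^2/2-a^T\theta$, with $a$ uniform in the ball of radius $1/2$ and $b$ independently uniform in $[0,1/2]$. A continuous function plus $q$ has an almost surely unique minimizer on $\Theta$, because its minimum is concave in $a$ and hence differentiable almost everywhere. Predict a median $\hat y_t$ of the value of $f_t$ at the minimizer of $\Phi_t+q$.

That minimizer lies in $E=\{\theta\in\Theta:l_t(\theta)\ge|\hat y_t-y_t|\}$ with probability at least $1/2$. We claim that the minimizer of $\Phi_t+\gamma l_t+q$ lies in $E$ with probability at least $1/4$. The argument is of Alexandrov–Bakelman–Pucci type.

Fix $b\le1/2-\gamma$ and put $F=\Phi_t+b|\theta|^2/2$. Let $\bar F$ be the supremum of the affine functions of slope at most $1/2-2\gamma$ that lie below $F$ on $\Theta$. Put $E'=E\cap\{\bar F=F\}$. The function $\gamma(l_t+|\theta|^2/2)$ is convex and $2\gamma$-Lipschitz on $\Theta$. Extend it to such a function $\chi$ on $\mathbb R^d$. Then:

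- If $|a|\le1/2-2\gamma$ and $F-a^T\theta$ has a minimizer in $E$, then $a\in\partial\bar F(E')$.
- If $a'\in\partial(\bar F+\chi)(E')$, then $|a'|\le1/2$, and $\Phi_t+\gamma l_t+q$ has a minimizer in $E$ for the parameters $(a',b+\gamma)$.

Adding a convex function to a convex function cannot decrease the volume of the subdifferential image of a Borel set. This is the superadditivity of Monge–Ampère measures [16, Ch. 2]. So the second set of slopes has at least the volume of the first. The excluded values of $(a,b)$ have probability at most $4d\gamma+2\gamma\le1/4$, which proves the claim.

Let $\Psi_t=\mathbb E\min(\Phi_t+q)$. Since $q$ is 1-Lipschitz, $\min(\Phi_{t+1}+q)=\min(\Phi_t+\gamma l_t+q)$. The claim therefore gives
$$\Psi_{t+1}-\Psi_t\ge\gamma|\hat y_t-y_t|/4 .$$
We have $\Psi_0=0$. Following the true parameters gives
$$\Psi_T\le2V_T+\gamma W_T,\qquad\Psi_T-\Psi_s\le4+V_{s,T}+\gamma\sum_{s\le t<T}|w_t| .$$
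This proves (b) and completes the proof of Theorem 1. ∎

### F. Tracking and Optimality

**Theorem 2.** *Use the controller of Theorem 1, under its hypotheses. Suppose that one of the following holds.*

*(i) $N_t$ is constant.*

*(ii) $N_t=c(1+|x_t|+|\xi_t|)$, the reference state is bounded, $|w_t|\le\bar w$, and $V_{s,T}\le\bar V+\mu(T-s)$ for all $s<T$. Here $\mu$ is below a positive threshold that does not depend on $\bar w$ or $\bar V$.*

*Then $\sum_{t\le T}|e_t|\le C_*(V_T+W_T)$ for all $T$, with $C_*$ independent of $T$. In case (ii) the state is bounded, and $C_*$ may depend on $\bar w$, $\bar V$ and the reference bound.*

*Let $J$ be any cost with $|J(x)-J(x')|\le\sum_{t\le T}|x_t-x_t'|$. If the simulated trajectory is $\epsilon$-optimal for $J$ in the simulator, then*
$$J(x)\le J^*+\epsilon+C_*(V_T+W_T),$$
*where $J^*$ is the optimal cost on the true plant with all $\theta_t,w_t$ known in advance.*

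*Proof:* In case (i), combine (3) and (5).

In case (ii), choose a norm with $\|A_H\|\le\rho<1$. The bounded reference gives $c_1(1+\|e_t\|)\le N_t\le c_2(1+\|e_t\|)$ for some $c_1,c_2>0$. Put $\nu_t=|\eta_t|/N_t$ and $c_3=2c_2\|B\|$. Whenever $\|e_t\|\ge M\ge1$,
$$\|e_{t+1}\|\le(\rho+c_3\nu_t)\|e_t\|\le e^{\rho-1+c_3\nu_t}\|e_t\| .$$
Over $n$ consecutive such steps, the interval form of (5) gives
$$\sum\nu_t\le12m\Big[\kappa_1(1+\bar V)+n\Big(\kappa_1\mu+\frac{\kappa_2\bar w}{c_1M}\Big)\Big].$$

Suppose $24mc_3\kappa_1\mu\le1-\rho$, and take $M$ large. Then $\|e_t\|$ grows by at most a fixed factor during any such stretch. The interval bound for a single step also bounds $\nu_t$, and hence the error at the start of a stretch. So $e_t$ is bounded, and $N_t$ lies between two positive constants. Now (3) and (5) give the tracking bound.

Finally, A1 and the fixed point argument of Section III-A show that $g_t(0,x,\cdot)$ is onto. Every state trajectory of the true plant is therefore a simulator trajectory, and $J(x^r)\le J^*+\epsilon$. ∎

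Costs involving the input can be compared with ideal tracking. Suppose $g_t$ is uniformly Lipschitz in $x$ and uniformly strongly monotone in $u$. Let $u_t^*$ solve $g_t(\theta_t,x_t^r,u_t^*)=y_t^r$. Then
$$g_t(\theta_t,x_t,u_t)-g_t(\theta_t,x^r_t,u^*_t)=\eta_t+Ke_t-w_t,$$
so $\sum|u_t-u_t^*|$ obeys a bound of the same form. We do not claim that $u^*$ is optimal for such costs.

## IV. LOWER BOUNDS

Let $\Theta$ be the unit ball. We use scalar plants
$$x_{t+1}=u_t+h_t(\theta_t),\qquad h_t\in\mathcal F, \tag{11}$$
with $K=0$. They satisfy A1 and A2 with $N_t=1$, and $\eta_t=e_{t+1}$. The controller may be randomized and may know all $h_t$ in advance.

**Theorem 3.** *For every $d$, $G$ and $\omega$, there is a plant (11) on which every controller satisfies*
$$\sup_T\ \sup_{V_T\le1}\ \mathbb E\sum_{t<T}|\eta_t|\ge\max(G,\Omega/1280).$$
*In particular, no horizon-free bound exists if $\Omega=\infty$. If $\omega(r)=Hr$, there is also a plant (11) on which the left side is at least $dH/128$.*

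*Proof:* Suppose the values $h_t(\theta_t)$ have prescribed magnitudes and independent fair signs. Then $u_t-\xi_t$ is independent of the current sign, so $\mathbb E|\eta_t|\ge|h_t(\theta_t)|$. It suffices to realize every sign pattern by a parameter sequence with $V_T\le1$.

For the first claim, use only the first coordinate of $\theta$. Taking $h_0(\theta)=G\theta$ and $\theta_0=\pm1$ gives the bound $G$. If $\omega\ne0$, divide the later times into stages $k=1,2,\dots$, with $2^k-1$ steps in stage $k$. For that stage and $1\le j\le k$, put
$$X_k^2=\sum_{i=1}^k\omega(4^{-i})^2,\qquad\epsilon_j=\frac18\Big(\frac{\omega(4^{-j})}{X_k}+2^{-j}\Big),\qquad\rho_j=2^{-j}\epsilon_j .$$

Index the steps of the stage by the points $i2^{-k}\in(0,1)$ in increasing order. At an odd multiple of $2^{-j}$, use
$$h(\theta)=\tfrac12\rho_j\,\omega(\rho_j)\cos(\theta/\rho_j).$$
This function belongs to $\mathcal F$. Indeed $h'(0)=0$, and over a distance $r$ its derivative changes by at most $\frac12\omega(\rho_j)\min(2,r/\rho_j)\le\omega(r)$.

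Keep $\theta=0$ before stage $k$. Given the signs, build a piecewise linear path $\vartheta$ with $\vartheta(0)=\vartheta(1)=0$, level by level. At each odd multiple of $2^{-j}$, start from the average of the values at its two neighbors. Move it by at most $\pi\rho_j$ so that the cosine equals the required sign.

The derivative of $\vartheta$ is a sum of orthogonal Haar functions, with heights at most $\pi\epsilon_j$ at level $j$. Therefore
$$\int_0^1|\vartheta'|\le\pi\Big(\sum_j\epsilon_j^2\Big)^{1/2}\le\pi/4<1 .$$
The values $\vartheta(i2^{-k})$ form an admissible parameter sequence.

Since $\rho_j\ge4^{-j}/8$, concavity gives $\omega(\rho_j)\ge\omega(4^{-j})/8$. The expected error in the stage is thus at least
$$\sum_{j=1}^k2^{j-1}\cdot\tfrac12\rho_j\omega(\rho_j)=\frac14\sum_{j=1}^k\epsilon_j\omega(\rho_j)\ge\frac{X_k}{256}.$$
Concavity also gives $\Omega^2\le16\ln4\cdot\sup_kX_k^2$. Hence $\sup_kX_k\ge\Omega/5$, which proves the first claim.

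For the second claim, a volume comparison gives $2^d$ points of $\Theta$, including $0$, at mutual distance at least $1/2$. Label them $\theta^\sigma$ with $\sigma\in\{-1,1\}^d$. At the $i$-th step, for $i\le d$, use
$$\frac H{128}\sum_\sigma\sigma_i\big(1-16|\theta-\theta^\sigma|^2\big)_+^2 .$$
The bumps have disjoint interiors, so the gradient is $H$-Lipschitz and vanishes at $0$. The constant parameter $\theta^\sigma$ realizes the sign pattern $\sigma$. The expected error is at least $dH/128$. ∎

## V. SUMMARY & CONCLUSIONS

For discrete-time matched plants satisfying A1 and A2 with a constant normalization, a horizon-free tracking guarantee is possible over the whole class exactly when $\int_0^1\omega(r)^2\,dr/r$ is finite. In that case, a trajectory that is near-optimal in simulation for a Lipschitz state cost transfers to the true plant. The loss is proportional to the parameter variation and disturbance that actually occur. Constant parameters need only Lipschitz dependence [12], so the threshold is an effect of parameters that change during operation.

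The general constant in Theorem 1(a) is $d^{O(d)}$, and we have obtained the optimal order in $d$ only for Lipschitz Jacobians. Both predictors require global optimization. Efficient implementations, input limits and unmatched uncertainty remain open.
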